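# The jamming threshold of the continuous coloring problem at small angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous coloring problem one puts an angle on each node of a graph so that neighbours, after a quenched random shift, are at least $\theta=2\pi/q$ apart. A bias in favour of contacts is known numerically to postpone the glass transition of this model. We ask where the solutions themselves disappear, and whether a bias can follow them that far. For Erdős–Rényi graphs with $\alpha N$ edges, independent uniform shifts and every sufficiently large real $q$, we prove that the jamming (SAT/UNSAT) transition takes place within $O(1/\ln q)$ of the root $\alpha_*>1$ of
$$\ln(2\alpha)+(\alpha-1)\ln(1-2/q)=0 .$$
The threshold grows like $\frac q2\ln q$, while the additive error vanishes. The upper bound holds on every graph and comes from an exact formula for the mean number of connected components of the solution space. The lower bound is a second moment computation for a biased measure in which almost every variable leans on a neighbour. We also prove that, for large $q$, planting with the uniform measure ceases to be quiet at least $q/5$ below the threshold.

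## I. Introduction

Continuous coloring asks for angles $x_i$ on the vertices of a graph such that $\cos(x_i-x_j-\omega_{ij})\le\cos\theta$ on every edge. The random shifts $\omega_{ij}$ prevent the angles from crystallizing into an ordinary coloring. The problem is the one-dimensional case of the hard-sphere model of Mari, Krzakala and Kurchan [2]. Cavaliere, Lesieur and Ricci-Tersenghi [1] computed its dynamic and condensation thresholds by the cavity method. They found that a short-range attraction postpones the dynamic transition, an effect whose algorithmic consequences are examined in [4]. They left the jamming transition for future study.

Jamming is the transition that no bias can move. It is hard to locate for two reasons:

- the volume of the solution space can be arbitrarily small without vanishing, so its mean gives no upper bound on the threshold;
- the second moment method applied to the volume fails far below the threshold, as we shall prove.

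Both obstacles disappear if the preference for contacts found in [1] is taken to its extreme. Hold one variable fixed and push all the others in the same direction until they stop. The contacts then form a spanning tree, and configurations of this kind can be counted.

The closest earlier work is the cavity study of Mézard, Parisi, Tarzia and Zamponi [3] on regular graphs. Their "delta approximation" (Sec. VI A, at vanishing Parisi parameter) leads to the function $\Sigma$ in Eq. (3) below. Their Gaussian approximation gives a function larger by about $(1-\ln2)/2$, which moves the threshold by an amount of order $q$. Neither comes with a bound on the error. We know of no previous rigorous determination of the threshold, even to leading order.

The deterministic geometry that we use is known in periodic timetabling. Bortoletto, Lindner and Masing [8] decompose the feasible set into polytopes and relate these to spanning trees. Theorem 1 is an averaged form of that picture. Our main contribution is the matching lower bound. It borrows the weighted second moment method [9], the principle of counting one representative per cluster [6, 10], and the Fortuin–Kasteleyn expansion [11]. The last step adapts the concentration arguments of [12, 13] and the idea, familiar in circular coloring [16], of spreading a defect over long paths.

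### A. Main results and structure of the paper

Section II defines the model and the biased measure, and states three theorems. Theorem 1 gives the mean number of connected components of the solution space on any graph. Theorem 2, the main result, locates the jamming transition on Erdős–Rényi graphs for large $q$. Theorem 3 bounds the condensation threshold of the uniform measure from above.

Section III proves Theorem 1 and the upper bound in Theorem 2. Section IV proves the lower bound. Its central point is a cancellation: when two nearby replicas separate, the entropy gained by changing contacts is balanced, to first order, by the cost of satisfying the other constraints twice.

The appendices contain the estimates on random graphs and forests, a procedure that repairs a few violated constraints, and the proof of Theorem 3.

## II. The model

### A. Definition of the model

We measure angles in units of $\theta=2\pi/q$, with $q>2$ real. The variables live on the circle $\mathbb T=\mathbb R/q\mathbb Z$, and $|y|$ is the distance from $y$ to $0$. Let $G=(V,E)$ have $N$ vertices, $M=\alpha N$ edges and no loops. Each edge carries an independent uniform shift $\omega_{ij}=-\omega_{ji}\in\mathbb T$. The solution space is
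$$\mathcal S=\{x\in\mathbb T^V:\ |x_i-x_j-\omega_{ij}|\ge1\ \text{ for all }(ij)\in E\}.$$
We write
$$c=2\alpha,\qquad t=1-\frac2q,\qquad \ell=\frac c{q-2}.$$
Thus $c$ is the mean degree and $t$ is the probability that a given configuration satisfies a given edge.

In the Erdős–Rényi ensemble the $M$ edges are independent uniform pairs of distinct vertices. This multigraph is simple with probability bounded away from zero. Statements that hold with high probability (w.h.p.) therefore also hold for the uniform simple graph.

The limit $N\to\infty$ is taken at fixed $q$ and $\alpha$, and we ignore the rounding of $\alpha N$. The symbol $o_q(1)$ refers to $q\to\infty$. The letter $C$ denotes absolute constants that may change from line to line.

#### 1. Gaps and contacts

An *arrow* $i\to j$ is an edge with an orientation. Its *gap* is
$$g_{i\to j}(x)=x_j-x_i+\omega_{ij}-1\pmod q .$$
The edge is satisfied exactly when $g_{i\to j}\in[0,q-2]$, and then $g_{j\to i}=q-2-g_{i\to j}$. We say that $i$ *leans on* $j$ if $g_{i\to j}=0$. In that case any small increase of $x_i$ violates the constraint.

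#### 2. Biased measure

A *rooted forest* $F$ is a set of arrows without directed cycles, with at most one arrow leaving each vertex. Two opposite arrows on the same edge count as a cycle. The set of vertices with no outgoing arrow, the *roots*, is denoted by $R$. Given the shifts, let $\mu_F$ be the law of the configuration in which the roots are independent and uniform, and all arrows of $F$ have zero gap.

We choose $F$ at random. Call a vertex *typical* if its degree lies in $[c/2,2c]$. Each typical vertex $i$ independently picks one of $D_i=\deg i+1$ equally likely options: an arrow leaving $i$, or nothing. The other vertices pick nothing, and we set $D_i=1$ for them. We then erase all arrows lying on directed cycles.

Let $w(F)$ be the probability, given $G$, of obtaining $F$. Summing over orientations gives
$$w(\text{$n$ given edges all belong to }F)\le(4/c)^n.\tag1$$
Call $F$ *good* if $|R|\le C_0N/c$ and $w(F)\le c^{-N}e^{C_0N/c}$. Appendix A proves the following.

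**Lemma 1.** *There is an absolute constant $C_0$ such that, for large $c$ and then large $N$, the forest is good with probability at least $2/3$ over $G$ and $F$. Moreover, w.h.p.:*

- (G1) *$G$ has at most $\epsilon_NN$ vertex-disjoint cycles, for a fixed sequence $\epsilon_N\to0$;*
- (G2) *every $U\subseteq V$ is joined to its complement by at least $\frac c{2N}|U|(N-|U|)-N$ edges.*

The biased partition function is
$$Z=\mathbb I(\mathrm{G1},\mathrm{G2})\sum_{F\text{ good}}w(F)\,t^{-(M-|F|)}\,\mu_F(\mathcal S).\tag2$$
For $x\sim\mu_F$ and random shifts, the edges outside $F$ have independent uniform gaps. So $\mu_F(\mathcal S)$ has mean $t^{M-|F|}$, and $\mathbb EZ\ge1/2$ for large $N$. If $Z>0$, a solution exists.

#### 3. Planted model

A nonnegative function $Y$ of the instance defines a planted ensemble, in which instances are reweighted by $Y/\mathbb EY$. Its Kullback–Leibler divergence from the random ensemble is
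$$\mathcal D(Y)=\mathbb E\Big[\frac Y{\mathbb EY}\ln\frac Y{\mathbb EY}\Big]\le\ln\frac{\mathbb EY^2}{(\mathbb EY)^2},$$
where the inequality is Jensen's. We call the planting *quiet* [14] if $\mathcal D(Y)=o(N)$.

For $Y=\operatorname{Vol}\mathcal S$ this is the planting of shifts used in [1]: one draws $x$ uniformly and conditions the shifts on $x\in\mathcal S$. We define the condensation threshold $\alpha_c$ as the supremum of the $\alpha$ at which this planting is quiet.

### B. Phase diagram

#### 1. The jamming threshold

Let $\kappa(G)$ be the number of components of $G$, and let $\tau(G)$ be the product of their numbers of spanning trees.

**Theorem 1.** *For every loopless multigraph $G$ and every $q>2$, the number $\mathcal N$ of connected components of $\mathcal S$, averaged over the shifts, is*
$$\mathbb E\,\mathcal N=\tau(G)\,t^{\,M-N+\kappa(G)}.$$

Since $\tau(G)$ is roughly $c^N$ at large degree, we define
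$$\Sigma(\alpha,q)=\ln(2\alpha)+(\alpha-1)\ln(1-2/q).\tag3$$
This function is concave in $\alpha$ and has a unique zero $\alpha_*(q)>1$. From $-1/\ln t=(q-1)/2+O(1/q)$ one gets
$$\alpha_*=1+\frac{q-1}2\ln(2\alpha_*)+O\Big(\frac{\ln q}q\Big)=\frac q2\big(\ln q+\ln\ln q+o_q(1)\big).$$

**Theorem 2.** *There are absolute constants $K$ and $q_0$ such that the following holds for every real $q\ge q_0$.*

*(a) If $\alpha>\alpha_*(q)+K/\ln q$, then $\mathcal S=\emptyset$ w.h.p., for any sequence of graphs with $\alpha N$ edges.*

*(b) If $\alpha<\alpha_*(q)-K/\ln q$, then $\mathcal S\neq\emptyset$ w.h.p. in the Erdős–Rényi ensemble.*

In particular, no choice of graph, made independently of the shifts, can improve on the Erdős–Rényi threshold by more than $2K/\ln q$.

We shall use the following consequences of (3), valid for large $q$ and $|\alpha-\alpha_*|\le1$:
$$\partial_\alpha\Sigma=-\frac{2+o_q(1)}q,\qquad \ell=\ln c+o_q(1)=(1+o_q(1))\ln q.\tag4$$
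They give
$$\Sigma\big(\alpha_*\mp K/\ln q,\ q\big)=\pm(2+o_q(1))\,K/c.\tag5$$
So we need the exponential rates of both moments with accuracy $O(1/c)$.

#### 2. Uniform measure and comparison with $q$-coloring

**Theorem 3.** *In the Erdős–Rényi ensemble, for all $q>2$ and $\alpha>0$,*
$$\liminf_{N\to\infty}\frac{\mathcal D(\operatorname{Vol}\mathcal S)}N\ \ge\ 1-\gamma_{\rm E}-\Sigma(\alpha,q)-\frac2c ,$$
*where $\gamma_{\rm E}$ is Euler's constant. Consequently $\alpha_c\le\alpha_*-0.21\,q$ for large $q$.*

For large $q$ there is thus an interval of $\alpha$, of length at least $q/5$, in which solutions exist but uniform planting is not quiet.

Discrete coloring behaves differently. Its threshold lies between the mean degrees $(2q-1)\ln q-2\ln2$ and $(2q-1)\ln q-1$, up to $o_q(1)$ [5–7]. The first value is its condensation point [15], so its condensed phase has bounded width.

These bounds also locate the threshold of continuous coloring without shifts. A $\lfloor q\rfloor$-coloring is a solution, and the integer parts of a solution form a $\lceil q\rceil$-coloring. That threshold is therefore $\alpha=(1+o_q(1))q\ln q$. By Theorem 2 the shifts halve it at large $q$, although the two models are equivalent on trees.

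## III. Counting the connected components

*Proof of Theorem 1.* Both sides factorize over the components of $G$, so assume that $G$ is connected. We remove the global rotation by fixing $x_1=0$, and lift the other coordinates to $\mathbb R$.

The lifted solution space is a locally finite disjoint union of compact convex polytopes. Each is specified by the multiples of $q$ that must be subtracted to bring the gaps into $[0,q-2]$. A nonzero translation by multiples of $q$ changes these integers, because $G$ is connected. Each polytope therefore projects injectively onto one connected component.

A polytope is defined by the inequalities $g_{i\to j}\ge0$, which are lower bounds on differences $x_j-x_i$. It is thus closed under coordinatewise maxima and has a greatest point. We claim that $x$ is this point if and only if every vertex is joined to vertex $1$ by a directed path of zero gaps.

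Suppose that the set $U$ of vertices without such a path is nonempty. No vertex of $U$ leans on a vertex outside $U$, so all of $U$ can be raised slightly. Conversely, suppose that the paths exist, and let $x'$ lie in the same polytope. Whenever $i$ leans on $j$ in $x$, we have $x'_i-x_i\le x'_j-x_j$. Following the paths gives $x'\le x$. This proves the claim.

For each spanning tree $T$, oriented towards vertex $1$, there is exactly one configuration $x^T$ with $x_1^T=0$ and zero gaps along $T$. Its other $M-N+1$ gaps are independent and uniform. Almost surely it has no further contacts, so distinct trees give distinct configurations. Hence almost surely
$$\mathcal N=\sum_T\mathbb I(x^T\in\mathcal S),$$
and each term has mean $t^{M-N+1}$. ∎

*Proof of Theorem 2(a).* Fix a root in each component. A spanning forest is determined by the arrow leaving each vertex, so $\tau(G)\le\prod_i(\deg i+1)\le(c+1)^N$. It follows that
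$$\mathbb P(\mathcal S\ne\emptyset)\le(c+1)^N\,t^{M-N}\le e^{N(\Sigma+1/c)}.\tag6$$
For $K\ge1$ and large $q$, the exponent is negative at $\alpha_*+K/\ln q$ by (5), and it decreases from there on. ∎

The bound (6) holds for all $q>2$. At the value $q=20$ studied in [1], it shows that w.h.p. there is no solution for $\alpha\ge43.6$. Theorem 3 gives $\alpha_c\le38.5$ there, consistent with the numerical extrapolation $33.86$ of [1].

## IV. Second moment of the biased measure

In Secs. IV A–C, $q$ is a large rational number and $|\alpha-\alpha_*|\le1$. We shall prove that, for an absolute constant $C_1$,
$$\mathbb EZ^2\le e^{o(N)}\Big(1+e^{N(C_1/c-\Sigma)}\Big).\tag7$$

### A. Two replicas

Fix $G$ and two rooted forests $F,F'$. Draw the shifts, then draw $x\sim\mu_F$ and $x'\sim\mu_{F'}$ independently, and put $h=x'-x$. An edge is *common* if it belongs to both forests, and *private* if it belongs to exactly one. A common edge is *aligned* if its two orientations agree, and *reversed* otherwise.

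The values of $h$ at the roots of $F'$ and the gaps of $x$ outside $F$ are all independent and uniform. Along an arrow $i\to j$ of $F'$ we have $h_i=h_j+g_{i\to j}(x)$. This has three consequences.

1. On an aligned edge $h_i=h_j$. On a reversed edge, with $i\to j$ in $F$, we have $h_i=h_j+2$. Subject to these relations $h$ is uniform, with one free variable for each component of the forest of common edges. We call this law $\nu$.

2. A private arrow $i\to j$ of $F$ is satisfied by both replicas if and only if $h_j-h_i\in[0,q-2]$. For a private arrow $i\to j$ of $F'$ the condition is $h_i-h_j\in[0,q-2]$. We write $\iota_e(h)$ for the corresponding indicator.

3. Given $h$, each remaining edge is satisfied by both replicas independently, with probability $k(h_i-h_j)$, where
$$k(y)=t-\frac{\langle y\rangle}q,\qquad\langle y\rangle=\min(|y|,2).$$
Indeed, its shift must avoid two arcs of length $2$ at relative distance $|h_i-h_j|$.

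Collecting the powers of $t$ in (2), we obtain
$$\mathbb E[Z^2|G]=\mathbb I(\mathrm{G1},\mathrm{G2})\sum_{F,F'\text{ good}}w(F)w(F')\int\nu(dh)\prod_{e\text{ private}}\frac{\iota_e(h)}t\prod_{(ij)\notin F\cup F'}\frac{k(h_i-h_j)}{t^2}.\tag8$$
We measure the distance between the replicas by
$$\Delta(h)=\frac1{N^2}\sum_{i,j}\langle h_i-h_j\rangle .$$
Write $\mathbb EZ^2=\mathcal Z_{\rm far}+\mathcal Z_{\rm near}$ for the contributions of $\Delta>1/32$ and $\Delta\le1/32$.

### B. Distant replicas

We show that $\mathcal Z_{\rm far}\le e^{o(N)}$.

#### 1. Bond expansion

We have
$$\frac{k(y)}{t^2}=1-p+p\Lambda(y),\qquad p=\frac4{(q-2)^2},\qquad\Lambda(y)=\frac q4\big(2-\langle y\rangle\big).$$
The function $\Lambda$ has mean $1$ on $\mathbb T$ and takes values in $[0,q/2]$. The last product in (8) is thus the mean of $\prod_{(ij)\in A}\Lambda(h_i-h_j)$, where the random set $A$ contains each edge outside $F\cup F'$ independently with probability $p$.

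For distant replicas the size of $A$ can be restricted. Let $U_y$ be the set of vertices with $h_i\in[y,y+2)$. The set of $y$ for which $U_y$ separates $i$ from $j$ has length $2\langle h_i-h_j\rangle$. Integrating (G2) over $y$ gives, for $\Delta>1/32$ and large $q$,
$$\sum_{(ij)\in E}\langle h_i-h_j\rangle\ge M\Big(\frac\Delta2-\frac qc\Big)\ge\frac M{100}.$$

At fixed $h$, the terms of the expansion are proportional to a product measure on $A$. An edge has probability at most $p\Lambda/(1-p)=(2-\langle h_i-h_j\rangle)/(q-4)$ in this measure. The mean size of $A$ is therefore at most $1.99M/(q-4)\le0.996\,\ell N$. By Markov's inequality, the sets with
$$|A|\le\sigma\ell N,\qquad\sigma=0.998,\tag9$$
carry at least $1/500$ of the total weight.

At the cost of a factor $500$ we impose (9). All terms are nonnegative, so we may then drop the restriction on $h$, the condition (G2) and the goodness of the forests.

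#### 2. Reduction to subgraphs without leaves

Write $\iota_e/t=1+f_e$. As a function of the difference of $h$ across $e$, the term $f_e$ has mean zero, satisfies $|f_e|\le1$, and has mean absolute value $4/q$. Expanding over subsets $B$ of the private edges gives the integrals
$$\int\nu(dh)\prod_{e\in A}\Lambda_e\prod_{e\in B}f_e.\tag{10}$$

Consider the graph formed by $A$, $B$ and the common edges, and remove its leaves one at a time. A leaf attached by a common edge appears in no factor. A leaf attached by an edge of $A$ integrates to $1$. A leaf attached by an edge of $B$ integrates to $0$. So (10) vanishes unless $B$ lies in the remaining 2-core $J$, and then it equals the same integral over $J$ alone. In that case $J$ determines $B$.

Suppose that $J$ has $v$ vertices, $n_A$ edges of $A$, $n_B$ private edges and $s$ common edges. Its minimum degree is at least $2$, so $n_A+n_B+s\ge v$. Extend its common edges to a maximal spanning forest of $J$. The differences of $h$ across the $v-\kappa(J)-s$ added edges are independent and uniform. Integrating these, and bounding the other factors by their suprema, bounds the absolute value of (10) by
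$$(q/2)^{n_A}\,(4/q)^{\,v-s-\kappa(J)}.$$
Every component of $J$ contains a cycle, so (G1) gives $(q/4)^{\kappa(J)}\le e^{o(N)}$.

#### 3. Sum over subgraphs

Fix a set of $v=\phi N$ vertices. An edge of $G$ falls inside it with probability at most $\phi^2$. The mean number of choices of the three edge sets is therefore at most $(M\phi^2)^{n_A+n_B+s}/(n_A!\,n_B!\,s!)$. By (1), they have the required types with probability at most $p^{n_A}(8/c)^{n_B}(16/c^2)^s$. Using $2q/c\le1$, we find $\mathcal Z_{\rm far}\le e^{o(N)}\big(1+\sum_{v=1}^NT_v\big)$, where
$$T_v=\binom Nv\Big(\frac4q\Big)^v\sum_{\substack{n_A+n_B+s\ge v\\ n_A\le\sigma\ell N}}\frac{(\ell N\phi^2/t)^{n_A}}{n_A!}\,\frac{(4N\phi^2)^{n_B}}{n_B!}\,\frac{(N\phi^2)^s}{s!}.$$

Put $L=\ell/t+5=(1+o_q(1))\ln q$, and define the constant $\zeta>0$ by $\sigma-\sigma\ln\sigma=1-2\zeta$. The sum in $T_v$ is at most $\sum_{n\ge v}(L\phi v)^n/n!$, and $\binom Nv\le(e/\phi)^v$. There are three cases.

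- If $\phi\le1/L$, the sum is at most $(eL\phi)^v$. Hence $T_v\le(4e^2L/q)^v$.
- If $1/L<\phi\le1-\zeta$, the sum is at most $e^{L\phi v}$. Hence $T_v\le\big(4eL\,e^{(1-\zeta)L}/q\big)^v$.
- If $\phi>1-\zeta$, multiply each term by $\sigma^{\,n_A-\sigma\ell N}\ge1$ and sum without restrictions. This gives
$$T_v\le\Big[8e^5\,q^{-(1-\zeta)}\,e^{\ell(\sigma/t-\sigma\ln\sigma)}\Big]^N=q^{-(\zeta+o_q(1))N}.$$

In every case $T_v\le1$ for large $q$. Hence $\mathcal Z_{\rm far}\le e^{o(N)}$.

### C. Nearby replicas

We show that $\mathcal Z_{\rm near}\le e^{N(C/c-\Sigma)+o(N)}$.

#### 1. Average over the graph

For good forests,
$$w(F)w(F')\,t^{-(2M-|F|-|F'|)}\le c^{-2N}\,t^{-2(M-N)}\,e^{CN/c}.$$
After inserting this in (8), we drop goodness, (G1) and (G2).

A *shape* is a pair of rooted forests on $V$, together with the information of which edges are common. A shape with $u$ distinct edges can be given edge labels in $M!/(M-u)!$ ways. Each labelling occurs in $G$ with probability $\binom N2^{-u}$. Each of the other $M-u$ edges contributes the mean $\bar k$ of $k(h_i-h_j)$ over distinct pairs, and $\bar k\le t-\Delta(h)/q$.

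Apply $y^n/n!\le e^y$ with $y=M\bar k/t$ and $n=M-u$. Since $c/t=q\ell$ and $u\le2N$, Stirling's formula gives
$$\frac{M!}{(M-u)!}\binom N2^{-u}\bar k^{\,M-u}\le C\sqrt M\;t^M\Big(\frac{q\ell}N\Big)^ue^{-N\ell\Delta(h)/2}.$$
Therefore $\mathcal Z_{\rm near}\le e^{N(C/c-\Sigma)+o(N)}\,\Xi$, where
$$\Xi=\sum_{\rm shapes}(q\ell)^{u-N}N^{-u}\int_{\Delta\le1/32}\nu(dh)\,e^{-N\ell\Delta(h)/2}\prod_{e\text{ private}}\iota_e(h).$$
It remains to prove that $\Xi\le e^{CN/c+o(N)}$.

#### 2. Counting shapes

Divide $\mathbb T$ into half-open bins of width $\beta$, with $1/\beta$ and $q/\beta$ integers and $\ell\beta\le1/c$. This is the only use of the rationality of $q$. For a bin $b$, let $b^\pm$ be its translates by $\pm2$.

Fix the bin containing each $h_i$, and let $N\rho_b$ be the number of vertices in bin $b$. Let $\rho(y)$ be the density equal to $\rho_b/\beta$ on bin $b$. Then
$$\Delta(h)\ge\Delta(\rho)-2\beta,\qquad\Delta(\rho)=\iint\langle y-y'\rangle\rho(y)\rho(y')\,dy\,dy'.$$

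For a shape with $s$ common edges, an assignment of bins compatible with these edges has $\nu$-probability $(\beta/q)^{N-s}$. Since $u=2N-s-|R|-|R'|$, its weight in $\Xi$, apart from the exponential, is at most
$$(\ell\beta)^{N-s}\,(q\ell)^{-|R|-|R'|}\,N^{-u}.$$
In each forest exactly $N-s$ vertices are roots or tails of private arrows. Put $\lambda=\sqrt{\ell\beta}$. The weight is then at most a product of a factor $1/N$ per edge, a factor $\lambda$ per private arrow, and a factor $\lambda/c$ per root.

For an upper bound we forget that forests have no cycles. A vertex in bin $b$ has the following options.

- It may be the tail of an aligned edge. The head lies in the same bin, so the total weight is at most $\rho_b$. This settles its role in both forests.
- Otherwise it has one role in $F$ and one in $F'$. The constraint $\iota_e$ excludes heads slightly to the left in $F$, and slightly to the right in $F'$. So the roles "root" and "tail of a private arrow" have total weight at most $\lambda a_b$ in $F$ and $\lambda a'_b$ in $F'$, where
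$$a_b=\frac1c+1-\sum_{0<n<2/\beta}\rho_{b-n},\qquad a'_b=\frac1c+1-\sum_{0<n<2/\beta}\rho_{b+n}.$$
- The remaining role, in either forest, is "tail of a reversed edge".

Let $Nr_b$ be the number of reversed edges whose tail in $F'$ lies in bin $b$. Their tails in $F$ lie in $b^+$, so $r_b\le\min(\rho_b,\rho_{b^+})$. Once the tails are chosen, matching them has weight at most $(Nr_b)!\,N^{-Nr_b}\le r_b^{Nr_b}$. We share this weight between the two tails by choosing nonnegative numbers with $z'_b\,z_{b^+}=r_b$.

There are at most $\prod_b\rho_b^{-N\rho_b}$ assignments of bins with histogram $\rho$. Hence the contribution of given $(\rho,r)$ to $\Xi$ is at most $e^{N\Phi}$, with
$$\Phi=\sum_b\rho_b\ln\Big(1+\frac{(\lambda a_b+z_b)(\lambda a'_b+z'_b)}{\rho_b}\Big)-\frac\ell2\Delta(\rho)+\ell\beta.\tag{11}$$
Empty bins contribute zero. The number of pairs $(\rho,r)$ is polynomial in $N$. It therefore suffices to choose $z,z'$ so that $\Phi\le C/c$.

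#### 3. Peak and background

Since $\Delta(h)\le1/32$, some vertex $i$ has $N^{-1}\sum_j\langle h_i-h_j\rangle\le1/32$. So $\rho$ has mass at least $7/8$ on an arc of length $1/2+2\beta$. Let $y_0$ be a median of $\rho$ restricted to this arc. Rotating by a multiple of $\beta$, we may assume that $0\le y_0<\beta$.

We call $I=[-1,1)$ the *peak*. It contains the arc, so the mass $\varepsilon$ outside $I$ is at most $1/8$. Put $\varepsilon'=\varepsilon+1/c$. For $y\in I$ define
$$P(y)=\int_{-1}^y\rho,\qquad Q(y)=\int_y^1\rho,\qquad m(y)=\begin{cases}P(y),&y<y_0,\\ Q(y),&y\ge y_0,\end{cases}$$
and $W=PQ-\varepsilon m$. Each side of $y_0$ in $I$ has mass at least $7/16$. Thus $PQ\ge7m/16$ and
$$W\ge m/4.\tag{12}$$

*Energy.* The pairs inside the peak contribute $\int_IPQ$ to $\Delta(\rho)/2$. For $y\notin I$ and $y'\in I$, the triangle inequality gives $\langle y-y'\rangle\ge\langle y\rangle-\beta-|y'-y_0|$. Also $\int_I|y'-y_0|\rho(y')\,dy'=\int_Im$. Hence
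$$\frac12\Delta(\rho)\ge\int_IW\,dy+(1-\varepsilon)\int_{\mathbb T\setminus I}\langle y\rangle\,\rho\,dy-\beta.\tag{13}$$

*Choice of $z,z'$.* At least one of the bins $b,b^+$ lies outside $I$. Of the two factors $z'_b$ and $z_{b^+}$, we give the value $\lambda+\sqrt{r_b}$ to one whose bin lies outside $I$. The other gets the value
$$\frac{r_b}{\lambda+\sqrt{r_b}}\le\min\Big(\frac{r_b}\lambda,\sqrt{r_b}\Big).$$

*Entropy of the background.* Outside $I$ we have $z_b,z'_b\le\lambda+\sqrt{\rho_b}$. Since $a_b,a'_b\le2$, the numerator in (11) is at most $18\lambda^2+2\rho_b$. As $\ln18<3$, these bins contribute at most
$$3\varepsilon+\int_{\mathbb T\setminus I}\rho\ln(1+\ell/\rho)\,dy .$$

*Entropy of the peak.* Inside $I$ the numerator is at most $\lambda^2a_ba'_b+3(\rho_{b^+}+\rho_{b^-})$. For $y$ in bin $b$ we have $a_b\le Q(y)+\varepsilon'+\rho_b$ and $a'_b\le P(y)+\varepsilon'+\rho_b$. Thus
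$$a_ba'_b\le PQ+3(\varepsilon'+\rho_b)\le W+4\varepsilon'+3\rho_b.$$
We take the small terms out of the logarithm using $\rho\ln(1+(X+Y)/\rho)\le\rho\ln(1+X/\rho)+Y$. Summed over the peak, they amount to at most $3\varepsilon+3\ell\beta$.

Combining these bounds with (11) and (13), we obtain
$$\Phi\le\Phi_{\rm in}+\Phi_{\rm out}+6\varepsilon+5/c,\tag{14}$$
where
$$\Phi_{\rm in}=\int_I\Big[\rho\ln\Big(1+\frac{\ell(W+4\varepsilon')}\rho\Big)-\ell W\Big]dy,$$
$$\Phi_{\rm out}=\int_{\mathbb T\setminus I}\rho\Big[\ln\Big(1+\frac\ell\rho\Big)-\ell(1-\varepsilon)\langle y\rangle\Big]dy .$$

#### 4. The cancellation

The same quantity $\ell W$ appears in the entropy and in the energy of the peak. If $\varepsilon'$ were zero, the inequality $\ln(1+X)\le X$ would give $\Phi_{\rm in}\le0$. In general we use the tangent bound
$$\ln(1+X)\le\xi-1+(1+X)e^{-\xi},\qquad\xi\in\mathbb R.\tag{15}$$

In the peak, points with $\rho=0$ contribute nothing positive. At almost all other points $W>0$ by (12), and we take $e^\xi=1+4\varepsilon'/W$. The terms containing $\ell$ cancel. The integrand is then at most $\rho\,\psi(4\varepsilon'/W)$, where $\psi(X)=\ln(1+X)-X/(1+X)$ is increasing.

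We use (12) and change variable from $y$ to $m$ on each side of $y_0$. Since $m\ln(1+a/m)$ is a primitive of $\psi(a/m)$, this gives
$$\Phi_{\rm in}\le2\int_0^\infty\psi(16\varepsilon'/m)\,dm=32\,\varepsilon'.$$

In the background we take $\xi=\ell(1-\varepsilon)\langle y\rangle-39$. This is positive for large $q$, because $\langle y\rangle\ge1$. Then (15) gives $\ln(1+X)\le\xi+Xe^{-\xi}$, and so
$$\Phi_{\rm out}\le-39\varepsilon+e^{39+2\ell\varepsilon}\int_{\mathbb T\setminus I}\ell\,e^{-\ell\langle y\rangle}dy\le-39\varepsilon+e^{39+2\ell\varepsilon}\big(2e^{-\ell}+q\ell\,e^{-2\ell}\big).$$
By (4), the last bracket is at most $C/c$. Thus (14) becomes
$$\Phi\le-\varepsilon+\frac Cc\,e^{2\ell\varepsilon}.$$
The right side is convex in $\varepsilon\in[0,1/8]$. It equals $C/c$ at $\varepsilon=0$, and it is $-1/8+O(c^{-3/4})<0$ at $\varepsilon=1/8$. Hence $\Phi\le C/c$, which completes the proof of (7).

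### D. From the second moment to solutions

Because the variables are continuous, a few violated constraints can be traded for an arbitrarily small reduction of the excluded angle. Appendix B proves this in the following form.

**Lemma 2.** *Fix $q>4$, $\alpha>0$ and $\eta\in(0,1)$. There is $\delta>0$ such that the Erdős–Rényi graph has the following property w.h.p. For any shifts, if some configuration violates at most $\delta N$ constraints, then some configuration satisfies $|x_i-x_j-\omega_{ij}|\ge1-\eta$ on every edge.*

*Proof of Theorem 2(b).* Take $K=\max(C_1,1)$. By continuity, there is a rational $q'<q$, as close to $q$ as we wish, such that $\alpha<\alpha':=\alpha_*(q')-K/\ln q'$. Removing edges preserves solutions, so it suffices to work at density $\alpha'$.

At the parameters $(\alpha',q')$, Eq. (5) gives $\Sigma\ge C_1/c$. By (7) and the Cauchy–Schwarz inequality, a solution for the angle $2\pi/q'$ exists with probability at least
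$$(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-o(N)}.$$

Let $X$ be the minimum number of violated constraints at this angle. Resampling one edge and its shift changes $X$ by at most one. The bounded differences inequality gives $\mathbb P(X=0)\le\exp(-2(\mathbb EX)^2/M)$. Therefore $\mathbb EX=o(N)$, and $X\le\delta N$ w.h.p. for every $\delta>0$.

Apply Lemma 2 on the circle of length $q'$, with $1-\eta=q'/q$. It gives w.h.p. a solution for the angle $(1-\eta)\,2\pi/q'=2\pi/q$. ∎

## V. Conclusions and outlook

For small excluded angle and random shifts, the jamming point on Erdős–Rényi graphs is set by a simple balance. There are about $2\alpha$ choices of contact per variable, and each constraint outside the tree of contacts costs a factor $1-2/q$. This balance gives the threshold with a vanishing additive error. The attraction that postpones the dynamic transition in [1] thus has a static counterpart. For large rational $q$, Eq. (7) shows that planting with the contact bias (2) is still quiet at $\alpha_*-K/\ln q$, long after uniform planting has ceased to be so.

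Some questions remain open. Our $q_0$ is very large, and the lower bound says nothing about the values of $q$ used in simulations. We have not shown that the threshold converges to a single point inside the window of Theorem 2. Heuristically, a fraction of order $1/c$ of the variables can jump to a second hole among their neighbours, so a finer result would have to treat together the components related by such jumps. Finally, the greatest point used in Sec. III exists because the line is ordered, and higher dimensions will need another way to select a representative.

## Appendix A: Typical graphs and forests

We prove Lemma 1.

### 1. Properties of the graph

For each fixed $n$, the mean number of cycles of length at most $n$ is bounded as $N\to\infty$. There are at most $N/n$ disjoint longer cycles. This gives (G1).

The number $X$ of edges leaving $U$ is binomial, with mean $\mu\ge c|U|(N-|U|)/N$. Therefore
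$$\mathbb P(X\le\mu/2-N)\le e^{\mu/2-N}\,\mathbb Ee^{-X}\le e^{\mu/2-N-(1-1/e)\mu}\le e^{-N}.$$
A union bound over the $2^N$ sets gives (G2).

### 2. Number of roots

Let $R_1$ be the set of typical vertices that pick nothing, or that pick an edge also picked by its other endpoint. The remaining roots, forming $R_2=R\setminus R_1$, are atypical or lie on a directed cycle that is a cycle of $G$.

Each vertex picks nothing with probability at least $1/(2c+1)$. A given vertex thus lies on a directed cycle longer than $n$ with probability at most $(1-1/(2c+1))^n$. Together with the bound on short cycles, this shows that $R_2$ contains $o(N)$ typical vertices on average. Chernoff's bound for the atypical vertices then gives, for large $c$ and $N$,
$$\mathbb E\sum_{i\in R_2}(1+\deg i)\le N/c .$$

Given $G$, the event $i\in R_1$ is a disjoint union of elementary events: "$i$ picks nothing", and "both ends of $e$ pick $e$" for each edge $e$ at $i$. Their total probability is at most $4/c$. Elementary events for distinct vertices $i,j$ are independent or incompatible, unless both refer to the same edge $(ij)$. If $i$ and $j$ are joined by a single edge, it follows that $\mathbb P(i,j\in R_1|G)\le20/c^2$.

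The mean number of parallel edges is bounded. Writing $e(R)$ for the number of edges with both ends in $R$, we conclude that
$$\mathbb E|R|\le5N/c,\qquad\mathbb E\,e(R)\le12N/c.\tag{A1}$$

### 3. Weight of a forest

The forest determines the choices of its non-roots. A root picked either nothing or an edge leading to another root. Hence at most $4^{e(R)}$ sets of choices produce $F$, and
$$w(F)\le4^{e(R)}\prod_iD_i^{-1}.$$

The empirical degree distribution converges in probability to the Poisson law of mean $c$. For $X$ with this law, Jensen's inequality gives $\mathbb E\ln(X+1)\ge-\ln\mathbb E[(X+1)^{-1}]\ge\ln c$. Atypical degrees contribute an amount exponentially small in $c$. So $\sum_i\ln D_i\ge N(\ln c-1/c)$ w.h.p. Markov's inequality applied to (A1) finishes the proof. ∎

## Appendix B: Repairing violated constraints

We prove Lemma 2. Put $n=\lceil q/(2\eta)\rceil$ and $\epsilon=1/(4n+2)$. For $v/N$ small, the probability that some set of $v$ vertices spans more than $(1+\epsilon)v$ edges is at most
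$$\big[e\,(e\alpha)^{1+\epsilon}(v/N)^\epsilon\big]^v.$$
For small $\delta'>0$, the sum of these terms over $1\le v\le\delta'N$ tends to zero. We may thus assume that every set of at most $\delta'N$ vertices spans at most $1+\epsilon$ edges per vertex. Take $\delta=\delta'/(8n+2)$.

Let $x$ violate between $1$ and $\delta N$ constraints, and let $S_0$ be the set of their endpoints. Start from $S=S_0$. Whenever two distinct vertices of $S$ are joined by a path of length between $2$ and $2n+1$ whose interior avoids $S$, add that interior to $S$.

Each step adds at most $2n$ vertices, and at least one more edge than it adds vertices. After $2|S_0|$ steps we would have $|S|\le(4n+1)|S_0|\le\delta'N$, with at least $|S|+|S_0|>(1+\epsilon)|S|$ edges inside $S$. This is impossible, so the process stops earlier, with $|S|\le\delta'N$.

Every nonempty subgraph of $G[S]$ has a vertex of degree at most $2$. Two constraints exclude a length of at most $4<q$. A greedy assignment therefore gives a solution $x'$ on $G[S]$. For $j\in S$, let $d_j\in[-q/2,q/2]$ represent $x'_j-x_j$.

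Let $G'$ be $G$ without the edges inside $S$. Distinct vertices of $S$ are at distance at least $2n+2$ in $G'$. Move each variable $x_i$ by
$$\sum_{j\in S}d_j\,\max\Big(0,\ 1-\frac{\operatorname{dist}_{G'}(i,j)}n\Big).$$
The result agrees with $x'$ on $S$. Across an edge of $G'$ at most one term contributes, and the displacement changes by at most $q/(2n)\le\eta$. All edges of $G'$ were satisfied by $x$, so the new configuration has the required property. ∎

## Appendix C: Planting with the uniform measure

We prove Theorem 3. In the planted ensemble the graph keeps its law, and the gaps of the planted configuration $x$ on distinct edges are independent and uniform on $[0,q-2]$. Given the instance, $x$ is uniform on $\mathcal S$. Let $H$ denote differential entropy. Since conditioning reduces entropy, the chain rule gives
$$\mathbb E_{\rm pl}\ln\operatorname{Vol}\mathcal S=H(x\,|\,G,\omega)\ge\sum_iH\big(x_i\,\big|\,(x_j)_{j\ne i},G,\omega\big).$$

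Given everything else, $x_i$ is uniform on its allowed set. If $i$ has degree $n\ge1$, this set contains an arc of length
$$\min_jg_{i\to j}+\big(q-2-\max_jg_{i\to j}\big).$$
This is the sum of two of the $n+1$ uniform spacings of $[0,q-2]$. After division by $q-2$ it has law $\mathrm{Beta}(2,n-1)$, or equals $1$ if $n=1$. Its mean logarithm is therefore
$$\ln(q-2)+1-\sum_{j=1}^n\frac1j\ \ge\ \ln(q-2)+1-\gamma_{\rm E}-\ln(n+1).$$

For an isolated vertex the entropy is $\ln q$, which is at least the right side minus $1$. A vertex is isolated with probability at most $e^{-c}$. We average over $n$ by Jensen's inequality and subtract $N^{-1}\ln\mathbb E\operatorname{Vol}\mathcal S=\ln q+\alpha\ln t$. This gives
$$\frac{\mathcal D(\operatorname{Vol}\mathcal S)}N\ge1-\gamma_{\rm E}-\ln(c+1)-(\alpha-1)\ln t-e^{-c}\ge1-\gamma_{\rm E}-\Sigma-\frac2c .$$

Finally, $\partial_\alpha\Sigma>\ln t$, and $\Sigma<0$ beyond $\alpha_*$. For every $\alpha\ge\alpha_*-0.21q$ we thus have $\Sigma\le0.42+o_q(1)$. Since $1-\gamma_{\rm E}>0.422$, the divergence is extensive at all these densities when $q$ is large. ∎
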